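# Online Pattern Learning with Imperfect Coding: Exact Solvers or Arbitrary Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Online pattern learning codes each piece of a signal, adds the result to accumulated statistics, and refits the patterns. In practice the coder is stopped after a fixed number of iterations, and it has been argued that this merely biases the objective. We show that, for a general class of sparse coders, there are exactly two possibilities. Either learning has a potential and approaches its stationary set on every data distribution, as long as the run does not degenerate, or learning is *universal*: a suitable finite corpus makes the patterns follow any prescribed smooth flow forever, to any accuracy. A deterministic coder is of the first kind if and only if it solves the optimality equation of a fixed penalty exactly. Hence any fixed number of ISTA, FISTA or coordinate descent iterations is universal, already with two patterns and non-negative data. No coder of bounded depth in this class avoids the problem. We also prove that, for any fixed number $K\ge5$ of multiplicative coefficient updates, a learned pattern can rotate forever.

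**Index Terms:** online pattern learning, dictionary learning, sparse coding, imperfect learning, non-negative matrix factorization, universality

## I. Introduction

A set of patterns $W$ is commonly learned by minimizing the expectation, over frames $x$, of

$$\min_h\ \tfrac12\|x-Wh\|^2+\Omega(h),\tag{1}$$

where the penalty $\Omega$ makes the coefficients $h$ sparse and possibly non-negative. When the corpus does not fit in memory, each frame is coded once and only running averages of $hh^T$ and $xh^T$ are kept. Mairal *et al.* [2] proved that this scheme approaches the stationary set when (1) is solved exactly.

Wang, Vipperla, Evans and Zheng [1] asked what happens under *imperfect learning*, where each piece receives a fixed number of coding iterations. Under assumptions which they describe as strong, they conclude that learning still converges, to a stationary point of a biased objective [1, Sec. III-C].

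Later work does not decide this question. The convergence theorems for inexact surrogates in [3], [4] need errors that tend to zero. The analyses of truncated and unrolled coding in [5], [6] bound the error in the gradient, and recovery results such as [7] assume a planted model. Some related learning rules are known not to be gradients [8], [9], and a regularized form of contrastive divergence can cycle [9]. A rule that is not a gradient may, however, converge for other reasons.

In this paper we determine which sparse coders make online learning converge on all data. The answer, Theorem 6, is a dichotomy. A coder whose mean update has a potential always gives convergence on non-degenerate runs. Every other coder, however accurate, can produce arbitrary dynamics. For deterministic coders a potential exists only if the coder is an exact solver, so there are no intermediate coders that are inexact and yet always convergent.

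Several tools are borrowed. Taking the product of a flow with a circle and applying Nash's embedding theorem [11] follows Tao's work on potential wells [10]. Extracting a slow drift through a retraction onto a manifold of equilibria is classical, see e.g. [12]. Our contribution is to convert any failure of exactness into such a construction through the choice of training data alone.

Section II formulates the learning scheme. Section III proves the dichotomy. Section IV applies it to practical solvers and treats the multiplicative coder of [1]. Section V concludes.

## II. Online pattern learning with a general coder

### A. Problem formulation

We take the convolution range of [1] to be one. A *dictionary* is a matrix $W\in\mathbb R^{M\times R}$ with unit columns $w_1,\dots,w_R$, where $R\ge2$. Frames are drawn independently from a compactly supported law $\mu$ and grouped into pieces of $N$ frames.

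A *coder* computes $h\in\mathbb R^R$ from

$$b=W^Tx,\qquad G=W^TW,$$

possibly with fresh randomness for each frame. Its domain $\mathcal D$ consists of all $b\in\mathbb R^R$ and all positive definite $G$ with unit diagonal. For singular $G$ it returns zero.

Piece $u$ is coded with $W_{u-1}$. Let $\hat z_u=(\hat A_u,\hat B_u)$ be the averages, over this piece, of the off-diagonal part of $hh^T$ and of $xh^T$. The diagonal is irrelevant because the columns have unit norm. The learning rule is

$$z_u=z_{u-1}+\frac1u(\hat z_u-z_{u-1}),\qquad W_u=\hat W(z_u),\tag{2}$$

where, for $z=(A,B)$, the dictionary $\hat W(z)$ minimizes

$$c_z(W)=\tfrac12\mathrm{Tr}(W^TWA)-\mathrm{Tr}(W^TB).$$

This is the inertial scheme of [1] with column-wise normalization and an exact pattern update. The coder is thus the only source of imperfection. The value of $z_0$ has no effect.

At a minimizer $W$ we have $B=WS$, where $S=A+\Lambda$ and $\Lambda$ is diagonal. For any dictionary $W'$,

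$$c_z(W')-c_z(W)=\tfrac12\mathrm{Tr}\big((W'-W)S(W'-W)^T\big).\tag{3}$$

If $S\succ0$, the minimizer is unique, and $\hat W$ is smooth near $z$ by the implicit function theorem. Let $P_W$ project each column onto the tangent space of the sphere at $w_r$. Differentiating $B=WS$ at $z=(0,W\Lambda)$ gives

$$D\hat W[\delta A,\delta B]=P_W(\delta B-W\delta A)\Lambda^{-1}.\tag{4}$$

A run is *regular* if the smallest eigenvalues of $S_u$ and $W_u^TW_u$ are eventually bounded below by a positive constant. This plays the role of the convexity and uniqueness assumptions of [1], [2]. If every $W_u$ has positive entries, adding the constraint $W\ge0$ does not change the run.

Since $\hat W$ is invariant under positive scaling, we allow $\mu$ to have any positive mass and scale the statistics accordingly. We write $\bar z_\mu(W)$ for the expected statistics of a piece coded with $W$. This is linear in $\mu$, and so is also defined for signed measures.

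### B. Conservative and universal coders

Let $m(b,G)=\mathbb E[h]$ and $Q(b,G)=\mathbb E[hh^T]$. The mean direction of learning is the *drift*

$$F_\mu(W)=P_W\int(xm^T-WQ)\,d\mu(x).$$

Define on $\mathcal D$ the 1-form

$$\alpha=\sum_r m_r\,db_r-\sum_{r<s}Q_{rs}\,dG_{rs}.\tag{5}$$

Let $\omega_x$ be its pullback under $W\mapsto(W^Tx,W^TW)$, and let $\omega_\mu=\int\omega_x\,d\mu$. Expanding (5) shows that $\omega_\mu=\langle F_\mu,\cdot\rangle$.

The coder is **conservative** if $\alpha=d\Phi$ for some function $\Phi$. Since $\mathcal D$ is convex, this is equivalent to $\alpha$ being closed, by which we mean locally exact.

The coder is **universal** if the following holds. Let $Y$ be any smooth vector field on a compact manifold $\mathcal Y\subset\mathbb R^d$ without boundary, let $q_0\in\mathcal Y$, and let $\delta>0$. Then there are a dimension $M$, a finitely supported $\mu$, a non-empty open set of initial dictionaries, an affine map $\Pi:\mathbb R^{M\times R}\to\mathbb R^d$ and $\eta>0$ such that, for all large $N$, with probability at least $1-\delta$:

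1. the run is regular and $\inf_u\|F_\mu(W_u)\|>0$;
2. there is a Lipschitz curve $q:[0,\infty)\to\mathcal Y$ with $|q(0)-q_0|\le\delta$,

$$|\dot q-Y(q)|\le\delta\ \text{ a.e.},\qquad|\Pi(W_u)-q(\eta\log u)|\le\delta\quad\text{for all }u\ge1.$$

The coder is *non-negatively universal* if, in addition, the frames are non-negative and every $W_u$ is positive.

Taking $Y$ to be a rotation gives patterns that never converge. One may equally take a chaotic flow.

## III. Convergence analysis

We make three assumptions on the coder.

(A) **The coder is stable.** The coefficients are bounded on compact subsets of $\mathcal D$, and $m,Q$ are locally Lipschitz.

(B) **The coder has a threshold.** There are $\lambda>0$ and a function $\sigma$, zero on $[-\lambda,\lambda]$ and positive on $(\lambda,\infty)$, such that

$$m_r=\sigma(b_r),\qquad Q_{rs}=0\quad(r\ne s)$$

near every $(b,G)$ at which all $|b_r|\le\lambda$, with equality for at most one $r$. In words, a frame which barely excites one pattern is coded by that pattern alone.

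(C) **Any two patterns can be used together.** For each $G$ and $r\ne s$, there is some $b$ with $Q_{rs}(b,G)\neq0$.

The exact solution of (1) with $\Omega=\lambda\|\cdot\|_1$, with or without non-negativity, satisfies all three.

### A. Convergence of perfect learning

The first result adapts the usual supermartingale argument.

**Proposition 1:** Assume (A) and $\alpha=d\Phi$. Put $g(W)=-\int\Phi(W^Tx,W^TW)\,d\mu$. On almost every regular run, $g(W_u)$ converges and $\operatorname{grad}g(W_u)=-F_\mu(W_u)\to0$.

*Proof:* Fix $u_0$ and $c>0$, and condition on the run up to $u_0$. Work until the first time from $u_0$ on at which an eigenvalue of $S_u$ or $W_u^TW_u$ is below $c$. All statistics are bounded until then. Put $\Delta=W_u-W_{u-1}$.

By (3) and the optimality of $W_{u-1}$ for $c_{z_{u-1}}$,

$$\tfrac c2\|\Delta\|^2\le\tfrac1u\big(c_{\hat z_u}(W_{u-1})-c_{\hat z_u}(W_u)\big)=O(\|\Delta\|/u).$$

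Hence $\Delta=O(1/u)$. Since $\Lambda$ is the diagonal of $W^T(B-WA)$, also $S_u-S_{u-1}=O(1/u)$.

Comparing $B=WS$ at times $u$ and $u-1$ gives

$$\Delta S_u=\tfrac1u(\hat B_u-W_{u-1}\hat A_u)+W_{u-1}D$$

for a diagonal matrix $D$. Write $P=P_{W_{u-1}}$. The operator $\mathcal H(V)=P(VS_{u-1})$ on the tangent space is symmetric, bounded, uniformly positive definite, and determined by the past. Since $\Delta=P\Delta+O(u^{-2})$,

$$\Delta=\tfrac1u\mathcal H^{-1}P(\hat B_u-W_{u-1}\hat A_u)+O(u^{-2}).$$

The conditional mean of $P(\hat B_u-W_{u-1}\hat A_u)$ is $F_\mu(W_{u-1})$, and $g$ has a locally Lipschitz gradient. Therefore

$$g(W_u)-g(W_{u-1})\le-\frac{c'}u\|F_\mu(W_{u-1})\|^2+\frac{\xi_u}u+O(u^{-2}),$$

where $c'>0$ and the $\xi_u$ are bounded martingale differences, set to zero after stopping.

The series $\sum\xi_u/u$ converges almost surely, and $g$ is bounded on the region considered. On runs that never stop, $g(W_u)$ therefore converges and $\sum\|F_\mu(W_u)\|^2/u<\infty$. The increments of $\|F_\mu(W_u)\|^2$ are $O(1/u)$, so Lemma A2 gives $F_\mu(W_u)\to0$. A countable union over $u_0$ and $c$ covers all regular runs. ■

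We now identify the deterministic conservative coders. Write $\sigma_I(b)=h(b,I)$ for the response to an orthonormal dictionary. We call the coder **exact** if $\sigma_I$ is a gradient and

$$h=\sigma_I\big(b-(G-I)h\big)\qquad\text{on }\mathcal D.\tag{6}$$

Equation (6) is the optimality equation of (1), in the fixed-point form familiar from [13]. If $\sigma_I$ is the proximal map of a convex $\Omega$, it reads $b-Gh\in\partial\Omega(h)$. In general it is the same equation with $\partial\Omega$ replaced by $\sigma_I^{-1}-\mathrm{id}$, which does not depend on the dictionary.

**Proposition 2:** A deterministic, locally Lipschitz coder is conservative if and only if it is exact.

*Proof:* Suppose that $\sigma_I=\nabla\Psi$ and that (6) holds. With $b'=b-(G-I)h$, the chain rule gives

$$d\big[\Psi(b')+\tfrac12h^T(G-I)h\big]=h\cdot db-\tfrac12h^T(dG)h=\alpha.$$

Conversely, suppose that $\alpha=d\Phi$. Fix $G$, put $E=I-G$, and regard $\Phi$ and $h$ as functions of $(b,t)$ along $G+tE$, $0\le t\le1$. Then

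$$\nabla_b\Phi=h,\qquad\partial_t\Phi=-\tfrac12h^TEh.$$

Mixed weak derivatives commute, so almost everywhere $D_bh$ is symmetric and

$$\partial_th+(D_bh)Eh=0.$$

Consider the equation $\dot b=Eh(b,t)$. Its local flow $(b(0),t)\mapsto(b(t),t)$ is locally bi-Lipschitz, and so preserves null sets. The composition of $h$ with this flow is locally Lipschitz and has zero $t$-derivative almost everywhere. Hence $h$ is constant on every trajectory.

The trajectories are thus straight lines and exist up to $t=1$. This gives $h(b,G)=h(b+Eh,I)$, which is (6). Finally, $\sigma_I=\nabla_b\Phi(\cdot,I)$. ■

### B. Non-convergence of imperfect learning

We first show that, if the data create a manifold of equilibria, a small additional component of the data steers the algorithm along it.

**Lemma 3:** Let $\mathcal Z$ be a compact set of statistics with $S\succ0$, near which the coefficients are bounded. Let $T,\Theta$ be smooth and $T_1$ Lipschitz near $\mathcal Z$, with $\Theta=\mathrm{id}$ on $\mathcal Z$. Suppose that near $\mathcal Z$, for some norm and some $\vartheta<1$,

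$$\Theta\circ T=T\circ\Theta=\Theta\circ\Theta=\Theta,\qquad\|T(z)-\Theta(z)\|\le\vartheta\|z-\Theta(z)\|.\tag{7}$$

Suppose also that, within distance $\sqrt\varepsilon$ of $\mathcal Z$,

$$\bar z_\mu(\hat W(z))=T(z)+\varepsilon T_1(z)+O(\varepsilon^2).\tag{8}$$

Let $W_0=\hat W(z_0)$, with $z_0$ within $\varepsilon$ of $\mathcal Z$. If $\varepsilon$ is small and $N$ is then large, the following holds with probability at least $1-\delta$. There are fixed points $y_u$ of $\Theta$, with $y_0=\Theta(z_0)$, such that

$$z_u=y_u+O(\varepsilon),\qquad y_u-y_{u-1}=\frac\varepsilon u\Big(D\Theta(y_{u-1})T_1(y_{u-1})+O(\varepsilon)\Big)\tag{9}$$

whenever $y_0,\dots,y_{u-1}\in\mathcal Z$. The constants in (9) depend only on $\vartheta$, the constant in (8), and bounds on $T,\Theta,T_1$ and their derivatives.

*Proof:* Put $\xi_u=\hat z_u-\bar z_\mu(W_{u-1})$ if $z_{u-1}$ is within $\sqrt\varepsilon$ of $\mathcal Z$, and $\xi_u=0$ otherwise. These are martingale differences of variance at most $C_\mu/N$. By Doob's inequality, for large $N$ the sums $X_u=\sum_{t\le u}\xi_t/t$ satisfy $\sup_u\|X_u\|\le\varepsilon^2$ with probability at least $1-\delta$. We work on this event.

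Define $\tilde z_u=z_u-X_u$, $y_u=\Theta(\tilde z_u)$ and $d_u=\tilde z_u-y_u$. We prove $\|d_u\|\le C_1\varepsilon$ by induction. Omitting the index $u-1$ on the right, (2) and (8) give

$$\tilde z_u-\tilde z_{u-1}=\tfrac1u\big(T(\tilde z)-\tilde z+\varepsilon T_1(y)+O(C_1\varepsilon^2)\big).$$

Here $T(\tilde z)-\tilde z=(DT(y)-I)d+O(\|d\|^2)$. By (7), $D\Theta(y)$ annihilates the linear term. Therefore

$$y_u-y_{u-1}=\tfrac1u\big(\varepsilon D\Theta(y)T_1(y)+O(C_1^2\varepsilon^2)\big).$$

Subtracting and using the contraction in (7),

$$\|d_u\|\le\Big(1-\frac{1-\vartheta}u\Big)\|d_{u-1}\|+\frac{C_2}u(\varepsilon+C_1^2\varepsilon^2),$$

where $C_2$ does not depend on $C_1$. Choose $C_1\ge\max\{1,2C_2/(1-\vartheta)\}$ large enough to cover $u=0$. The induction closes for small $\varepsilon$. ■

The next lemma contains the main construction. A loop of non-zero circulation acts as a motor, and the geometry of additional coordinates turns its rotation into the prescribed flow. The hypothesis is local:

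(H) There is a full-rank dictionary $W^*$ and a frame $x$ such that $\omega_x$ is not closed on any neighborhood of $W^*$. For each $r\ne s$, some frame has $Q_{rs}\ne0$ at $W^*$.

We say that (H) holds *positively* if $W^*$ is positive and these frames are non-negative. Put $\mathcal P=\mathcal Y\times S^1$, with points $p=(q,\phi)$, and let $\bar Y=(Y,1)$.

**Lemma 4:** Assume (A) and (H), and let $\delta>0$. In some dimension $M$ there are a finitely supported positive measure $\nu$, a smooth function $V$ on the unit sphere, and a compact set $\mathcal N$ of full-rank dictionaries such that the field

$$Z(W)=F_\nu(W)+\big(\operatorname{grad}V(w_r)\big)_{r=1}^R$$

has the following properties.

1. $\mathcal N$ is defined by finitely many smooth inequalities, and $Z$ points strictly inward wherever one of them is tight.
2. There are $c>0$ and a smooth map $\pi$, defined near $\mathcal N$ and taking its interior onto $\mathcal P$, with $|c^{-1}D\pi\,Z-\bar Y\circ\pi|\le\delta$ on $\mathcal N$.
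3. On $\mathcal N$, an affine map $\Pi$ is within $\delta$ of the $\mathcal Y$-component of $\pi$.
4. All columns occurring in $\mathcal N$ lie in one open hemisphere. If (H) holds positively, they are positive and the frames of $\nu$ are non-negative.

*Proof:*

*Step 1: a loop.* Take a small coordinate box around $W^*$ in a product chart of the $R$ spheres. A continuous form with zero circulation around every coordinate rectangle is exact on the box. Hence $\omega_x$ has non-zero circulation around some rectangle. This loop moves at most two columns, which we call 1 and 2. Parametrize it smoothly as $\bar W(\phi)$, stopping at the corners.

Let $x'$ be a frame with $Q_{12}\ne0$ on the whole box. For large $t$, the measure $\nu=\delta_x+t\delta_{x'}$ has non-zero circulation, and $Q^\nu=\int Q_{12}\,d\nu$ is bounded away from zero on the box. Let $\varsigma$ be the sign of $Q^\nu$.

After scaling $\nu$ and orienting the loop, $\omega_\nu(\bar W'(\phi))$ has mean one. For any $\delta_1>0$ there is then a smooth periodic $U$ with

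$$|\omega_\nu(\bar W'(\phi))+U'(\phi)-1|\le\delta_1.\tag{10}$$

*Step 2: a metric.* Give $\mathcal P$ the Riemannian metric

$$\mathfrak g=d\phi^2+|dq-Y(q)\,d\phi|^2.$$

Then $\mathfrak g(\bar Y,\cdot)=d\phi$. By Theorem A1 we may regard $(\mathcal P,\mathfrak g)$ as a submanifold of some $\mathbb R^k$, with coordinates $p_1,\dots,p_k$.

*Step 3: new coordinates.* Let $e=(1,1,1)/\sqrt3$, and let $v(\phi)$ traverse the unit circle in $e^\perp$ at unit speed. The vector $e+\kappa v(\phi)$ is positive whenever $|\kappa|<1/\sqrt2$. Let $j(p)$ be $(q,\cos\phi,\sin\phi)$, translated so that all its entries are positive. For small $\rho$ and large $n$, define for $r=1,2$

$$w_r(p)=\Big(\sqrt{1-\rho^2-\rho^2|j(p)|^2}\;\bar w_r(\phi),\ \rho j(p),\ \rho J_r(p)\Big),$$

$$J_r(p)=\frac2{\sqrt{5k}}\Big(e+\frac{a_r}2v(np_i)\Big)_{i=1}^k,\qquad a_1=1,\quad a_2=-\varsigma.$$

For $r\ge3$ use the same formula with $j$ frozen at one value and $J_r=k^{-1/2}(e,\dots,e)$. Pad the frames of $\nu$ with zeros.

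All these vectors have unit norm. Their images $\mathcal M_1,\mathcal M_2$ are embedded copies of $\mathcal P$, and the other images $\mathcal M_r$ are points. For small $\rho$ the images are disjoint. With $\rho_1=\rho^2/(5k)$, the metric induced on $\mathcal M_1$ and $\mathcal M_2$ is $\rho_1n^2\mathfrak g+O(1)$.

*Step 4: synchronization.* Put column 1 at $w_1(p)$ and column 2 at $w_2(p')$, and let $\Delta=p-p'\in\mathbb R^k$. The only part of $(b,G)$ that depends on $n$ is the term $-\varsigma\rho_1\sum_i\cos(n\Delta_i)$ in $G_{12}$. By (5), on $\mathcal M=\prod_r\mathcal M_r$,

$$\omega_\nu+dU(\phi(p))=\beta-|Q^\nu|\rho_1n\sum_i\sin(n\Delta_i)\,d\Delta_i.\tag{11}$$

By (A), the form $\beta$ is within $O(\rho^2)$ of its value at $\rho=0$, uniformly in $n$. Let $\beta_1,\beta_2\in\mathbb R^k$ be the tangent vectors at $p,p'$ that are $\mathfrak g$-dual to its two components. Their norms are bounded by a constant $C$ independent of $n$.

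Fix $\rho$ small, choose $L$ with $\rho_1L\inf|Q^\nu|>C+1$, and restrict to $|\Delta|\le L/n^2$. As $n\to\infty$, (10) and Step 2 give

$$\beta_1+\beta_2=\bar Y(p)+O(\delta_1+\rho^2)+o(1).\tag{12}$$

Moreover $n\sin(n\Delta_i)=n^2\Delta_i+o(1)$, and $n^2\Delta$ is within $o(1)$ of the tangent spaces at both $p$ and $p'$. The vector field $(\dot p,\dot p')$ dual to (11) in the induced metric of $\mathcal M$ thus satisfies

$$\begin{aligned}\rho_1n^2\dot p&=\beta_1-|Q^\nu|\rho_1n^2\Delta+o(1),\\ \rho_1n^2\dot p'&=\beta_2+|Q^\nu|\rho_1n^2\Delta+o(1).\end{aligned}$$

Subtracting shows that $|\Delta|$ strictly decreases when $|\Delta|=L/n^2$. Adding cancels the coupling terms.

Let $\pi$ be the point of $\mathcal P$ nearest to $(p+p')/2$, and put $c=1/(2\rho_1n^2)$. Choosing $\delta_1,\rho$ small and then $n$ large, (12) gives $|c^{-1}\dot\pi-\bar Y(\pi)|\le\delta/2$. These parameters are now fixed.

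*Step 5: confinement.* Extend $p,p'$ to tubular neighborhoods of $\mathcal M_1,\mathcal M_2$ in the sphere by nearest-point projection. Define

$$\mathcal N=\{W:\ \operatorname{dist}(w_r,\mathcal M_r)^2\le\kappa_0^2\ \text{ for all }r,\quad|p-p'|^2\le L^2/n^4\},$$

with geodesic distance. Near $\mathcal M_r$ let $V=-\frac\Gamma2\operatorname{dist}(\cdot,\mathcal M_r)^2$, adding $U(\phi(p))$ when $r=1$. Extend $V$ smoothly to the sphere.

The gradient of the squared distance is tangent to the fibers of the projection. The derivatives of $p,p'$ along $Z$ therefore do not depend on $\Gamma$, and on $\mathcal M$ they are those of Step 4. By continuity, for small $\kappa_0$, property 2 holds and $Z$ points inward on the face $|\Delta|=L/n^2$. Taking $\Gamma$ large then makes $Z$ point inward on the other faces.

The block $\rho j(p)$ of column 1 determines $q$ affinely, with error $O(\kappa_0/\rho)$. Since $\pi=p+O(L/n^2)$, property 3 follows if $n$ was taken large and $\kappa_0$ small. Property 4 holds for small $\kappa_0$ because all new coordinates are positive. ■

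It remains to produce $V$ from data. We use a background of frames just above the threshold.

**Proposition 5:** Under (A), (B) and (H), the coder is universal. If (H) holds positively, it is non-negatively universal.

*Proof:* Apply Lemma 4 with an accuracy much smaller than $\min(\delta,1)$. Let $O$ be an open subset of the sphere which contains all columns occurring in $\mathcal N$, and whose closure lies in an open hemisphere. In the positive case take $O$ in the positive orthant. Let $\mu_0$ be the image of surface measure on $O$ under $y\mapsto\ell y$, where $\ell>\lambda$ is close to $\lambda$.

If $|x|=\lambda$ and $W$ has full rank, then all $|b_r|\le\lambda$, with equality for at most one $r$. By compactness, (B) applies to every frame of $\mu_0$ and every $W$ near $\mathcal N$. Only the cap $\{y:\ell\,w_r\cdot y>\lambda\}\subset O$ contributes to column $r$. This cap is symmetric about $w_r$, so after scaling $\mu_0$,

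$$\bar z_{\mu_0}(W)=(0,W).$$

Thus *every* dictionary near $\mathcal N$ is an equilibrium for the background.

Put $\Sigma(t)=\int_\lambda^{\max(t,\lambda)}\sigma$. Weighting the background by $V(y)$ produces, on a column $w$, a drift proportional to

$$\operatorname{grad}_w\int\Sigma(\ell\,w\cdot y)V(y)\,dy.$$

After normalization, the kernel is a rotation-invariant approximate identity as $\ell\downarrow\lambda$. Convolution with it commutes with infinitesimal rotations, so the integral converges to $V$ in $C^1$. We obtain a signed measure $\mu_V$, with bounded density relative to $\mu_0$, for which $F_{\mu_V+\nu}$ is as close to $Z$ on $\mathcal N$ as we wish. Fix such an $\ell$.

For small $\varepsilon$, the measure $\mu_0+\varepsilon(\mu_V+\nu)$ is positive. By (A), it can be replaced by a finitely supported measure $\mu$ whose expected statistics differ by at most $\varepsilon^2$ near $\mathcal N$. Apply Lemma 3 with

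$$\mathcal Z=\{0\}\times\mathcal N,\qquad T(z)=\Theta(z)=(0,\hat W(z)),\qquad T_1=\bar z_{\mu_V+\nu}\circ\hat W.$$

Writing $y_u=(0,\tilde W_u)$, equations (4) and (9) give

$$W_u=\tilde W_u+O(\varepsilon),\qquad\tilde W_u-\tilde W_{u-1}=\frac\varepsilon u\big(Z(\tilde W_{u-1})+\mathrm{err}_u\big),$$

where $\sup_u\|\mathrm{err}_u\|$ is as small as we wish.

Consider an inequality defining $\mathcal N$. If it is nearly tight, the step moves inward by property 1. Otherwise the step is too short to violate it. Hence $\tilde W_u\in\mathcal N$ for all $u$ whenever $W_0\in\mathcal N$.

Choose $W_0$ in the interior of $\mathcal N$, with $\pi(W_0)$ near $(q_0,0)$. Put $\eta=c\varepsilon$, and interpolate the points $\pi(\tilde W_u)$ geodesically at the times $\eta\sum_{t\le u}1/t$. These times are within $\eta$ of $\eta\log u$. By properties 2 and 3, the $\mathcal Y$-component of this curve is the required $q$.

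Finally, $S_u=I+O(\varepsilon)$, so the run is regular. The field $Z$ has no zero in $\mathcal N$ because $\bar Y$ has none. Since $F_\mu/\varepsilon$ is close to $Z$, we have $\inf_u\|F_\mu(W_u)\|>0$. ■

### C. Perfect learning and imperfect learning

**Theorem 6:** For a coder satisfying (A)–(C), exactly one of the following holds.

1. The coder is conservative. For every $M$, $N$ and $\mu$, almost every regular run approaches the stationary set of the potential $g$.
2. The coder is universal.

A deterministic coder is in the first case if and only if it is exact.

*Proof:* A conservative coder is covered by Proposition 1. It is not universal, since $F_\mu(W_u)\to0$ on almost every regular run.

Otherwise there is a point $(b^*,G^*)$ on no neighborhood of which $\alpha$ is closed. Realize it in $\mathbb R^{R+1}$ by a dictionary $W^*$ and a frame $x$ outside the column span of $W^*$. The map $W\mapsto(W^Tx,W^TW)$ is then a submersion at $W^*$. If $\omega_x$ were exact near $W^*$, pulling it back along a local section would make $\alpha$ exact near $(b^*,G^*)$. Together with (C), this gives (H), and Proposition 5 applies.

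The last statement is Proposition 2. ■

The failure is robust. It persists under all perturbations of $\mu$ that preserve (8). The proof of Lemma 3 also applies with any weights $\gamma_u\in(0,1]$ in place of $1/u$, provided $\gamma_1=1$, $\sum\gamma_u=\infty$ and $\sum\gamma_u^2<\infty$. Such forgetting schedules only replace $\log u$ by $\sum_{t\le u}\gamma_t$.

## IV. Applications

### A. Truncated and unrolled solvers

Join two indices when the corresponding entry of $G$ is non-zero. A deterministic coder has *depth* $K$ if $h_r$ does not depend on $b_s$ whenever $r$ and $s$ are at distance greater than $K$ in this graph. Any computation made of $K$ multiplications by $G$ and coordinate-wise operations has depth $K$, whatever its step sizes, momentum and nonlinearities.

**Corollary 7:** The following coders are non-negatively universal.

1. For any $R\ge2$ and $K\ge1$: $K$ iterations of ISTA or FISTA [14] with a fixed step $\tau\in(0,1]$, or $K$ sweeps of cyclic coordinate descent. They start from zero and use the penalty $\lambda\|h\|_1$, $\lambda>0$, with or without non-negativity.
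2. For any $R\ge K+2$: every deterministic coder of depth $K$ satisfying (A) and (B).

*Proof:* The coders in case 1 are locally Lipschitz, and are given piecewise by finitely many polynomial maps of $(b,G)$. Near the points specified in (B), at most one coefficient ever becomes non-zero. For $b_r>\lambda$ its final value is $a(b_r-\lambda)$, with a constant $a>0$.

Indeed, $a=1$ for coordinate descent. For ISTA and FISTA, let $e_i$ be the difference between the $i$th iterate and $b_r-\lambda$, with $e_{-1}=e_0$. For any momentum in $[0,1]$, one step multiplies $\tau e_i^2+(1-\tau)(e_i-e_{i-1})^2$ by at most $1-\tau$. Hence $|e_i|<|e_0|$ for $i\ge1$, and the iterates stay positive. Thus (B) holds.

In both cases the coder acts coordinate-wise at $G=I$. Choose $b_0>\lambda$, close to $\lambda$, at which $\sigma$ has a derivative $a\ne0$. Suppose that $\alpha$ is closed on

$$\mathcal D_\eta=\{(b,G):\ \|b-b_0\mathbf 1\|_\infty<\eta,\quad0<G_{rs}<\eta\ \text{ for }r\ne s\},$$

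where $\eta$ is small. This set is convex, so $\alpha$ is exact on it. For $\eta'\ll\eta$, the trajectories of Proposition 2 that start in $\mathcal D_{\eta'}$ remain in $\mathcal D_\eta$ for $t<1$. By continuity,

$$h=\sigma\big(b-(G-I)h\big)$$

on the closure of $\mathcal D_{\eta'}$, with $\sigma$ applied coordinate-wise. For $G$ near $I$ this is a local contraction in $h$. At $b=b_0\mathbf 1+\sigma(b_0)(G-I)\mathbf 1$ its solution is $\sigma(b_0)\mathbf 1$, and

$$D_bh=a\big(I+a(G-I)\big)^{-1}.\tag{13}$$

In case 1, $\sigma$ is affine near $b_0$, so (13) holds on an open set. On some open subset the coder is polynomial. The determinant of (13) is not polynomial in $G$, which is a contradiction.

In case 2, take $G$ tridiagonal, with small positive entries next to the diagonal. The $(1,R)$ entry of (13) is non-zero, although these indices are at distance $R-1>K$. This is again a contradiction.

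Thus $\alpha$ fails to be closed near some $(b^*,G^*)\in\mathcal D_\eta$. At that point every $Q_{rs}$ is close to $\sigma(b_0)^2>0$. It remains to realize the point positively.

For $E=I+t\mathbf 1\mathbf 1^T$ with small $t>0$, the matrix $E^{-1}G^*E^{-1}$ is positive and strictly diagonally dominant. It therefore equals $X^TX$, where the rows of $X$ are positive multiples of the standard basis vectors and of their pairwise sums. Then $W^*=XE$ is positive and has Gram matrix $G^*$.

The equation $X^Tx=E^{-1}b^*$ has a positive solution: take the entries belonging to pairs small, and solve for the rest. Adding a small kernel vector if necessary puts $x$ outside the column span of $W^*$. As in Theorem 6, (H) holds, now positively, and Proposition 5 applies. ■

### B. Multiplicative coding

The coder of [1], which goes back to [15], [16], draws a random positive $h^0$ and applies $K$ times the update

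$$h\leftarrow h\odot\frac b{Gh+\lambda\mathbf 1}.\tag{14}$$

It has no exact threshold, so it needs a separate construction. We fix $\lambda>0$ and any law for $h^0$ on a bounded subset of $(0,\infty)^2$.

**Theorem 8:** Let $R=2$ and $M=4$. For every $K\ge5$ there are a finitely supported law on non-negative frames and a non-empty open set of positive initial dictionaries with the following property. For any $\delta>0$ and all large $N$, with probability at least $1-\delta$, the run is regular and positive, and the first pattern winds forever around a fixed circle. Its angle grows at order $\log u$. In particular, $W_u$ does not converge.

*Proof:* We write $G$ for $G_{12}$, and $\langle\cdot\rangle$ for the average over $\phi\in S^1$. By (14), $h_r$ is $b_r^K$ times a smooth positive function of $(b,G)$. For small $b$,

$$m_r=k_r(G)\,b_r^K+O(|b|^{K+1}),\qquad Q_{12}=O(|b|^{2K}),\tag{15}$$

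with $k_r$ smooth and positive. When $G=0$, $h_1$ does not depend on $b_2$.

*Step 1: a circle of equilibria.* Define

$$\chi(t)=\frac{\langle\cos\phi\,(1+t\cos\phi)^K\rangle}{\langle(1+t\cos\phi)^K\rangle}.$$

The ratio $\chi(t)/t$ tends to $K/2>2$ as $t\downarrow0$, and is below 2 at $t=1/2$. Fix $t\in(0,1/2)$ at which it exceeds 2 and has negative derivative. Put $\kappa=(t/\chi(t))^{1/2}<1/\sqrt2$, and define $\psi$ by $\tan\psi=t/\kappa=\kappa\chi(t)$.

Let $e,v(\phi)\in\mathbb R^3\subset\mathbb R^4$ be as in Lemma 4, and let $e_4$ be the last basis vector. For small $\zeta>0$ set

$$e'=e\cos\zeta+e_4\sin\zeta,\qquad e''=e_4\cos\zeta-e\sin\zeta,$$

$$y(\phi)=e'+\kappa v(\phi),\qquad x_2=\frac{e''+\zeta(2e'+v(0)/2)}{|e''+\zeta(2e'+v(0)/2)|}.$$

For $(w_1,w_2)=\hat W(z)$, define

$$T(z)=\Big(0,\ \big[\,k_1(G)\langle y\,(w_1\cdot y)^K\rangle,\ \ k_2(G)\,x_2\,(w_2\cdot x_2)^K\,\big]\Big).$$

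Let $\theta(z)$ be the angle of $w_1$ in the plane of $v$. By symmetry, $\theta\circ T=\theta$. If $w_1$ has latitude $\psi'$ measured from $e'$, then $T$ acts on $t'=\kappa\tan\psi'$ by $t'\mapsto\kappa^2\chi(t')$, and this map fixes $t$. Hence $T$ has a circle $\mathcal Z$ of fixed points $z^*(\theta)$, with dictionaries

$$W(\theta)=\big(e'\cos\psi+v(\theta)\sin\psi,\ x_2\big).$$

All entries of $W(\theta)$ and $y(\phi)$ exceed a positive multiple of $\zeta$. Put $\Theta(z)=z^*(\theta(z))$. The identities in (7) hold.

*Step 2: contraction.* First let $\zeta=0$. Call $A_{12}$, the last entry of the column $B_1$, and the first three entries of the column $B_2$ the *cross coordinates*. They vanish on the range of $T$.

Consider directions in $\ker D\theta$ with zero cross coordinates. The derivative $DT$ annihilates the radial directions of $B_1$ and $B_2$. The derivative of $w\mapsto\langle y(w\cdot y)^K\rangle$ at $w_1$ is symmetric positive semidefinite, with eigenvectors $w_1$, $v'(\theta)$ and $e_4$. The remaining latitude direction is therefore an eigenvector of $DT$, with eigenvalue

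$$\kappa^2\chi'(t)=t\chi'(t)/\chi(t)\in[0,1).$$

In a Euclidean norm that weights the cross coordinates heavily, $DT$ thus has norm less than one on $\ker D\theta$. Also $D\theta[z-\Theta(z)]=O(\|z-\Theta(z)\|^2)$. The contraction in (7) follows, uniformly for small $\zeta$ by continuity.

*Step 3: the background.* Put $\varepsilon=\zeta^2$ and $s=\zeta^4$. Let $\mu_0$ give mass $s^{-K-1}$ to the frame $sx_2$, and spread the same mass uniformly over the ring of frames $sy(\phi)$. Within distance $\zeta$ of $\mathcal Z$, both $w_2\cdot y$ and $w_1\cdot x_2$ are $O(\zeta)$. By (15),

$$\bar z_{\mu_0}(\hat W(z))=T(z)+O(s+\zeta^K)=T(z)+O(\varepsilon^2).$$

By (4), a perturbation $\varepsilon\nu$ of the data gives $D\theta\,T_1=f_\nu(\theta)/(v(\theta)\cdot B_1)$ on $\mathcal Z$, where

$$f_\nu(\theta)=\int v'(\theta)\cdot(x\,m_1-x_2Q_{12})\,d\nu(x)$$

is evaluated at $W(\theta)$. The denominator lies between two positive constants.

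*Step 4: a force of constant sign.* Fix a small $a>0$, independent of $\zeta$. Let $\nu$ consist of the frames

$$a\big(e'+v(\phi)/2\big)+\beta e'',\qquad\beta\in\{0,1\},$$

with density $(1+\sin\phi)/2\pi$ for $\beta=1$ and $(1-\sin\phi)/2\pi$ for $\beta=0$. They are positive for small $\zeta$. At $W(\theta)$,

$$b_1=b(\phi-\theta),\quad\text{where }b(\phi)=a\big(\cos\psi+\tfrac12\sin\psi\cos\phi\big),\qquad b_2=\beta+O(\zeta),$$

$$G=\zeta\big(2\cos\psi+\tfrac12\sin\psi\cos\theta\big)+O(\zeta^3),\qquad v'(\theta)\cdot x_2=-\tfrac\zeta2\sin\theta+O(\zeta^3).$$

Expand $m_1$ in $G$, and write $n(b_1,b_2)=\partial_Gm_1|_{G=0}$. The zeroth-order term contributes nothing. It is independent of $\beta$ and even in $\phi-\theta$, while the total density is constant and $v'(\theta)\cdot x=\frac a2\sin(\phi-\theta)$ is odd. We obtain

$$f_\nu(\theta)=c_1G\cos\theta+\tfrac\zeta2\sin\theta\,(c_0+c_2\sin\theta)+O(\zeta^2),$$

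where, with $Q_{12}$ evaluated at $(b_1,b_2,G)=(b(\phi),1,0)$,

$$c_0=\langle Q_{12}\rangle,\qquad c_2=\langle Q_{12}\cos\phi\rangle,\qquad c_1=\tfrac a2\big\langle\sin^2\phi\,[n(b(\phi),1)-n(b(\phi),0)]\big\rangle.$$

As $a\downarrow0$, $c_1=O(a^{K+1})$, whereas $c_2/a^K$ has a positive limit. For small $a$, the coefficient of $\zeta$ in $f_\nu$ is therefore a trigonometric polynomial of degree at most two, with mean

$$c_*=(c_1\sin\psi+c_2)/4>0.$$

To remove its oscillating part, add to $\nu$ the ring part of $\mu_0$ multiplied by $\zeta\varrho(\phi)$, where $\varrho$ is a trigonometric polynomial. By (15) and integration by parts, this adds to $f_\nu$, up to $O(\zeta^2)$, a non-zero constant multiple of

$$\zeta\big\langle\varrho'(\phi)\,(1+t\cos(\phi-\theta))^{K+1}\big\rangle.$$

The first and second Fourier coefficients of $(1+t\cos\phi)^{K+1}$ are positive. We can therefore choose $\varrho$ so that $f_\nu=c_*\zeta+O(\zeta^2)$.

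*Step 5: conclusion.* For small $\zeta$, the measure $\mu_0+\varepsilon\nu$ is positive, and $T_1=\bar z_\nu\circ\hat W$ is bounded and Lipschitz uniformly in $\zeta$. Replace the measure by a finitely supported one, changing the statistics by at most $\varepsilon^2$. For $W_0$ close enough to the circle, Lemma 3 gives

$$W_u=W(\theta_u)+O(\zeta^2),\qquad\theta_u-\theta_{u-1}=\frac{\zeta^3}u\cdot\frac{c_*+O(\zeta)}{v(\theta_{u-1})\cdot B_1}.$$

This holds for all $u$, because the range of $\Theta$ is $\mathcal Z$. For small $\zeta$, the run is regular and positive, and the increments of $\theta_u$ lie between two positive multiples of $1/u$. ■

In this example the pieces and the initial coefficients are independent and identically distributed. The constant-bias hypothesis [1, eq. (11)] therefore holds, yet the patterns do not converge.

## V. Conclusion

For stable sparse coders with a threshold, online learning either has a potential or can reproduce any smooth flow. Among deterministic coders, only exact solvers have a potential. A fixed budget of ISTA, FISTA or coordinate descent iterations therefore gives no distribution-free convergence guarantee, however large the budget is. The same holds for any fixed number $K\ge5$ of multiplicative updates. Guarantees for these solvers must let the coding error vanish, as in [3], [4], restrict the data or the initialization, or change the learning rule.

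These are worst-case results. The corpora are constructed, the motion is slow, and it starts from an open set of dictionaries. We have not shown that it occurs on natural signals. The classification also leaves open discontinuous greedy coders and step sizes that depend on the dictionary. For the multiplicative coder we have proved non-convergence, but not universality.

## Appendix

The proofs use the following published results.

**Theorem A1 [Isometric embedding, see [11]]:** Every compact smooth Riemannian manifold has a smooth isometric embedding in some Euclidean space.

**Lemma A2 [Positive converging sums, see [1, Lemma A3] and [2]]:** Let $a_u,b_u\ge0$, with $\sum a_u=\infty$, $\sum a_ub_u<\infty$ and $|b_{u+1}-b_u|=O(a_u)$. Then $b_u\to0$.
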